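\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}_{\lambda_0}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{A Short Proof of Posterior Contraction for Gaussian Cox Processes\\ with Non-identically Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grant and Leslie (2019) obtained posterior contraction rates for the Quadratic and Sigmoidal Gaussian Cox Process models when each of $n$ realisations of a Poisson process is thinned in its own way. We give one short, self-contained proof for both models. It uses H\"older's inequality and a finite cover obtained by rounding the Taylor coefficients of the Gaussian process. It quotes no contraction theorem, concentration inequality or small ball estimate. The conclusion is also stronger. The ball width for the quadratic model improves from $n^{-\alpha/(4\alpha+d)}$ to $n^{-\alpha/(2\alpha+d)}$, up to logarithms. The mass outside the ball is exponentially small, the bound holds for every $n\geq3$, and the Log-Gaussian Cox Process is covered too. We make explicit a lower bound on the spectral density on which the original proof relies, and show that the original theorems are false without it.
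\end{abstract}

\section{Introduction}

A non-homogeneous Poisson process (NHPP) is described by its rate function $\lambda$, and a Gaussian Cox process (GCP) is a prior under which $\lambda$ is the image of a Gaussian process (GP) under a link function. Squaring gives the Quadratic GCP (QGCP) of \citet{Lloyd}. A scaled logistic link gives the Sigmoidal GCP (SGCP) of \citet{Adams}, and exponentiation gives the Log-Gaussian Cox Process (LGCP) of \citet{Moller}. Suppose that the data $X_{1:n}$ are $n$ realisations of an NHPP with rate $\lambda_0$, each observed through a different filter. The aim is a bound
\[
\Ez\,\Pi\big(\lambda: h(\lambda)\geq \epsilon_n \mid X_{1:n}\big)\leq f_n,
\]
where $h(\lambda)$ is a distance from $\lambda$ to $\lambda_0$ that accounts for the filters, and both the ball width $\epsilon_n$ and the mass $f_n$ are explicit.

The main results of \citet{GL}, their Theorems 1 and 2, are bounds of this kind for the QGCP and the SGCP. We prove a common strengthening of the two by a much shorter route. There are four simplifications.
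\begin{enumerate}
\item Pooled together, the data form one Poisson process, whose likelihood ratio has explicit moments. H\"older's inequality then does the work of the general theory for independent non-identically distributed (i.n.i.d.) data.
\item Rounding the Taylor coefficients of the GP on a grid gives a single cover, valid for all inverse length scales below a threshold. A union bound controls the mass it misses.
\item The same cover gives the small ball probability, because two independent draws have a fair chance of landing in the same set.
\item For all three links, $\log(1+\lambda)$ is a $1$-Lipschitz function of the GP. On this scale the models need no separate treatment.
\end{enumerate}

Section \ref{sec:model} sets out the models and assumptions. Section \ref{sec:results} states and proves the results, using two lemmas on the GP that are proved in Appendices \ref{app:cover} and \ref{app:mass}. Section \ref{sec:conclusion} concludes. Appendix \ref{app:example} is not part of the proof: it shows that the assumption made explicit in Section \ref{sec:prior} cannot be dropped.

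\subsection{Related Literature}

The closest works are \citet{GL} and \citet{KvZ}, who treat the SGCP with i.i.d.\ data. Both verify the conditions of a general theorem proved by constructing tests \citep{GvdV,Belitser}, and both take their GP estimates from \citet{vdVvZ}. Those estimates use Borell's inequality, comparisons between the reproducing kernel Hilbert spaces (RKHS) of different length scales, and the small ball theory of \citet{KL} and \citet{LL}. \citet{GS} follow the same route for Lipschitz links, as do \citet{DG} for a sigmoidal model with covariates. Like Grant and Leslie, these authors note that their arguments do not reach the exponential link. For other Gaussian priors, unbounded links are treated by \citet{GKR} and \citet{DFG}.

Several of our ingredients are borrowed. Summing square roots of integrated likelihood ratios over a cover is the idea of \citet{Walker} and \citet{WLP}. Bounding the likelihood by an upper envelope goes back to \citet{BSW}, and related bounds without tests appear in \citet{Zhang} and \citet{Jiang}. Rounding Taylor coefficients is the method of \citet{KT}. \citet[Lemma 4.5]{vdVvZ} apply it to the unit ball of the RKHS, whereas we apply it to the sample path. The connection between finite covers and small ball probabilities is known in quantisation theory \citep{DFMS}. In Appendix \ref{app:mass}, the smoothing step follows \citet[Lemma 4.3]{vdVvZ} and the shift inequality is standard \citep{KLL}. Our contribution is to combine these devices so that the heavier theory is not needed. Each is proved where it is used.

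\section{Model}\label{sec:model}

\subsection{Likelihood}

Let $S=[0,1]^d$, and let $\Lambda$ be the set of non-negative continuous functions on $S$, with the uniform topology. The true rate $\lambda_0\in\Lambda$ is strictly positive. Given known measurable filtering functions $\gamma_1,\dots,\gamma_n:S\to[0,1]$, we observe independent NHPPs $X_1,\dots,X_n$ with rates $\gamma_1\lambda_0,\dots,\gamma_n\lambda_0$. Put
\[
\nu(ds)=\frac1n\sum_{i=1}^n\gamma_i(s)\,ds,\qquad
h(\lambda)^2=\int_S\big(\sqrt\lambda-\sqrt{\lambda_0}\big)^2d\nu .
\]
The pooled points $X$ form a Poisson process with mean measure $n\lambda_0\,d\nu$. The filters cancel at each observed point, so the likelihood ratio of $\lambda$ to $\lambda_0$ is
\[
R(\lambda)=\exp\Big(-n\int(\lambda-\lambda_0)\,d\nu\Big)\prod_{s\in X}\frac{\lambda(s)}{\lambda_0(s)} .
\]
We use $h(\lambda)$ and $R(\lambda)$ for any bounded measurable $\lambda\geq0$. Under a prior $\Pi$ on $\Lambda$ the posterior is
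\[
\Pi(A\mid X_{1:n})=I(A)/I(\Lambda),\qquad I(A)=\int_AR\,d\Pi .
\]
Conditioning on the number of points gives $\Ez\prod_{s\in X}f(s)=\exp\big(n\int(f-1)\lambda_0\,d\nu\big)$ for bounded measurable $f\geq0$. Hence
\begin{equation}\label{eq:moments}
\Ez R(\lambda)=1,\qquad
\Ez\sqrt{R(\lambda)}=e^{-nh(\lambda)^2/2},\qquad
\Ez\frac1{R(\lambda)}=\exp\Big(n\int\frac{(\lambda-\lambda_0)^2}{\lambda}\,d\nu\Big),
\end{equation}
the last identity being for $\lambda$ bounded away from zero.

\subsection{Prior Models}\label{sec:prior}

Let $W$ be a centred stationary GP on $\mathbb R^d$ with covariance $\E W(s)W(s')=\int e^{i\langle\xi,s-s'\rangle}\mu(\xi)\,d\xi$. We assume that
\begin{align}
&V:=\int e^{\eta\|\xi\|}\mu(\xi)\,d\xi<\infty\quad\text{for some }\eta>0,\label{eq:tail}\\
&\mu\text{ is bounded away from zero near the origin},\label{eq:origin}
\end{align}
and we take the version of $W$ with smooth paths. The squared exponential kernel is the usual example.

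Set $g(s)=W(ls)$ for $s\in S$, where $l^d$ has a Gamma distribution with shape $a$ and rate $b$. Let $\lambda^*$ have a positive continuous density on $(0,\infty)$, with
\begin{equation}\label{eq:star}
\Pb(\lambda^*>x)\leq C_0e^{-c_0x^\kappa}\quad\text{for all }x>0,
\end{equation}
where $c_0,C_0,\kappa>0$. Take $W$, $l$ and $\lambda^*$ independent. The prior $\Pi$ is the law of $\lambda=\Psi(\lambda^*,g)$, where
\[
\Psi(\lambda^*,g)=g^2\ \ \text{(QGCP)},\qquad
\Psi(\lambda^*,g)=\lambda^*\sigma(g)\ \ \text{(SGCP)},\qquad
\Psi(\lambda^*,g)=e^g\ \ \text{(LGCP)},
\]
and $\sigma(x)=1/(1+e^{-x})$. In the QGCP and the LGCP, $\lambda^*$ is a dummy variable.

In place of \eqref{eq:origin}, \citet{GL} assume that $\mu$ decreases along rays from the origin. This implies \eqref{eq:origin} if $d=1$, if $\mu$ is isotropic, or if $\mu$ is continuous at the origin. Their proof needs \eqref{eq:origin} in every case, since it is the hypothesis of Lemma 4.3 of \citet{vdVvZ}, on which their prior mass bound rests. Proposition \ref{prop:example} shows that both of their theorems fail under monotonicity alone, so we read \eqref{eq:origin} as one of their hypotheses. We make no use of monotonicity.

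\subsection{Additional Notation}

We write $\mathcal C(S)$ and $\mathcal C^\alpha(S)$ for the continuous and the $\alpha$-H\"older functions on $S$, and $\Pb_l$ for prior probability given $l$. The letter $C$ denotes a positive constant that may change at each occurrence. Constants, and the meaning of ``large $n$'', never depend on $n$, $l$ or the filters. For $\lambda,\lambda'\in\Lambda$ let
\[
\Delta(\lambda,\lambda')=\|\log(1+\lambda)-\log(1+\lambda')\|_\infty .
\]
In each model both partial derivatives of $\log(1+\Psi)$ lie in $[-1,1]$. Therefore
\begin{equation}\label{eq:lip}
\Delta\big(\Psi(\lambda_1^*,g_1),\Psi(\lambda_2^*,g_2)\big)\leq|\lambda_1^*-\lambda_2^*|+\|g_1-g_2\|_\infty .
\end{equation}

\section{Posterior Contraction Results}\label{sec:results}

One statement covers the three models. For $\alpha>0$ let
\[
\delta_n=n^{-\alpha/(2\alpha+d)}(\log n)^\rho,\qquad
\epsilon_n=\delta_n(\log n)^{(d+1)/2},\qquad
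\rho=\frac{1+d}{2+d/\alpha}.
\]

\begin{theorem}\label{thm:main}
Let $\lambda_0\in\mathcal C^\alpha(S)$ be strictly positive, and let $\Pi$ be the QGCP, SGCP or LGCP prior. There is a constant $M$, depending only on $\alpha$, $\lambda_0$ and the prior, such that for all $n\geq3$ and all filtering functions,
\[
\Ez\,\Pi\big(\lambda:h(\lambda)\geq M\epsilon_n\mid X_{1:n}\big)\leq2e^{-n\delta_n^2}\leq 2\exp\big(-n^{d/(2\alpha+d)}\big).
\]
\end{theorem}

This implies Theorems 1 and 2 of \citet{GL}. By the Cauchy--Schwarz inequality, their distance satisfies
\[
\frac1n\sum_{i=1}^n\big\|\sqrt{\lambda\gamma_i}-\sqrt{\lambda_0\gamma_i}\big\|_2\leq h(\lambda).
\]
Their ball width for the SGCP is $\delta_n(\log n)^{d+1}$, and for the QGCP it is at least a constant times $n^{-\alpha/(4\alpha+d)}$. Both are of larger order than $\epsilon_n$. Their bounds on the mass outside the ball are polynomial in $n$, while ours decays faster than every power of $n$.

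\subsection{Contraction under general priors}

The statistical part of the proof is the following inequality. Its conditions do not involve the filters.

\begin{theorem}\label{thm:general}
Let $\Pi$ be any prior on $\Lambda$, and let $n\geq1$ and $t>0$. Let $B\subset\Lambda$ be a Borel set of strictly positive functions and let $\Lambda_1,\dots,\Lambda_K\subset\Lambda$ be Borel sets, such that
\begin{align}
&\Pi(B)\geq e^{-t}\quad\text{and}\quad n\int_S\frac{(\lambda-\lambda_0)^2}{\lambda}\,ds\leq t\ \text{ for all }\lambda\in B,\label{eq:c1}\\
&\text{each }\Lambda_j\text{ has }\Delta\text{-diameter at most }1/(20n),\label{eq:c2}\\
&\Pi\big(\Lambda\setminus(\Lambda_1\cup\dots\cup\Lambda_K)\big)\leq e^{-5t}.\label{eq:c3}
\end{align}
Then
\[
\Ez\,\Pi\Big(\lambda: nh(\lambda)^2\geq20t+8\big(\log K+1+\|\lambda_0\|_\infty\big)\Bigm| X_{1:n}\Big)\leq2e^{-t}.
\]
\end{theorem}

The proof is in Section \ref{sec:general}. Conditions \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} are forms of the usual prior mass, entropy and remaining mass conditions. Theorem \ref{thm:general} takes the place of the auxiliary Theorem 3 of \citet{GL}. It does not imply that result, since it asks for a much finer cover. The finer cover makes tests unnecessary, and for a GP with analytic paths it changes $\log K$ only by a constant factor.

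\subsection{Proof of Theorem \ref{thm:main}: Contraction of the GCP models}

All three conditions come from the next lemma, which is proved in Appendix \ref{app:cover}.

\begin{lemma}\label{lem:cover}
Assume \eqref{eq:tail} and put $r=\eta/(8\sqrt d)$. For every integer $m\geq1$ and real $x\geq2$ there is a family $\mathcal G_{m,x}$ of at most $\exp(Cm^d\log^{d+1}x)$ closed subsets of $\mathcal C(S)$, each of uniform diameter at most $1/x$, such that
\[
\Pb_l\big(g\text{ lies in no member of }\mathcal G_{m,x}\big)\leq Cm^de^{-x}\qquad\text{for all }0<l\leq rm .
\]
Here $C$ depends only on $d$ and $V$.
\end{lemma}

\subsubsection{Prior Mass Condition}

Appendix \ref{app:mass} deduces the following from Lemma \ref{lem:cover}.

\begin{lemma}\label{lem:mass}
Let $g_0\in\mathcal C^\alpha(S)$. For all large $n$ and all $1\leq l\leq n$,
\[
\Pb_l\big(\|g-g_0\|_\infty\leq Cl^{-\alpha}+1/n\big)\geq\exp\big(-Cl^d\log^{d+1}n\big).
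\]
\end{lemma}

Write $\lambda_0=\Psi(\lambda_0^*,g_0)$, where $\lambda_0^*=2\|\lambda_0\|_\infty$ and $g_0$ is $\sqrt{\lambda_0}$, $\sigma^{-1}(\lambda_0/\lambda_0^*)$ or $\log\lambda_0$ according to the model. As $\lambda_0$ is bounded away from zero, $g_0\in\mathcal C^\alpha(S)$. Let $L=\delta_n^{-1/\alpha}$, so that $L^d\log^{d+1}n=n\delta_n^2$. For large $n$ we have $[L,2L]\subset[1,n]$ and
\[
\Pb(L\leq l\leq2L)\geq e^{-CL^d},\qquad \Pb(|\lambda^*-\lambda_0^*|\leq\delta_n)\geq\delta_n/C .
\]
By Lemma \ref{lem:mass}, independence and \eqref{eq:lip}, a ball $B=\{\lambda:\Delta(\lambda,\lambda_0)\leq C\delta_n\}$ has prior mass at least $e^{-Cn\delta_n^2}$. For large $n$, each $\lambda\in B$ satisfies $\|\lambda-\lambda_0\|_\infty\leq C\delta_n$, and hence $\lambda\geq\frac12\min\lambda_0$. So \eqref{eq:c1} holds with
\[
t=c_1n\delta_n^2
\]
for a constant $c_1\geq1$, which we now fix. Note that $t\to\infty$ and $t=o(n)$.

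\subsubsection{Definition of Sieves and Entropy Condition}

Let $m=\lceil(12t/b)^{1/d}/r\rceil$, so that $m^d\leq Ct$. Cover $[0,(n/c_0)^{1/\kappa}]$ by consecutive intervals $J$ of length $1/(40n)$. Let $\Lambda_1,\dots,\Lambda_K$ be the closures of the sets $\Psi(J,G)$, where $J$ is one of these intervals and $G\in\mathcal G_{m,40n}$. Then \eqref{eq:lip} gives \eqref{eq:c2}, and
\[
\log K\leq C\log n+Cm^d\log^{d+1}n\leq Cn\epsilon_n^2 .
\]

\subsubsection{Remaining Mass Condition}

Since $\E e^{bl^d/2}=2^a$, Markov's inequality gives $\Pb(l>rm)\leq2^ae^{-6t}$. By Lemma \ref{lem:cover} and \eqref{eq:star}, the prior mass outside the sets $\Lambda_j$ is therefore at most
\[
2^ae^{-6t}+Cm^de^{-40n}+C_0e^{-n}.
\]
For large $n$ this is at most $e^{-5t}$, which is \eqref{eq:c3}.

\subsubsection{Concluding the Proof}

The conditions of Theorem \ref{thm:general} hold for all $n$ from some $n_0$ onwards, with $t\geq n\delta_n^2$ and
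\[
20t+8(\log K+1+\|\lambda_0\|_\infty)\leq M^2n\epsilon_n^2
\]
for a constant $M$. This proves the result for $n\geq n_0$. Conditions \eqref{eq:c1}--\eqref{eq:c3} remain true when $n$ is decreased with everything else held fixed. For $3\leq n<n_0$ we may therefore use the sets and the value of $t$ chosen for $n_0$. We still have $t\geq n\delta_n^2$, because $n\delta_n^2$ is increasing, and the last display holds after enlarging $M$. $\square$

\subsection{Proof of Theorem \ref{thm:general}: Contraction under general priors}\label{sec:general}

Jensen's inequality gives $I(\Lambda)^{-1}\leq I(B)^{-1}\leq\Pi(B)^{-2}\int_BR^{-1}d\Pi$. So $\Ez I(\Lambda)^{-1}\leq e^{2t}$, by \eqref{eq:moments} and \eqref{eq:c1}. A probability is at most its cube root, so for any Borel set $A$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Ez\Pi(A\mid X_{1:n})\leq\Ez\big[I(A)^{1/3}I(\Lambda)^{-1/3}\big]\leq\Big(e^{t}\,\Ez\sqrt{I(A)}\Big)^{2/3}.
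\end{equation}
Let $A$ be the set in the conclusion of the theorem. It suffices to show that $\Ez\sqrt{I(A)}\leq2e^{-5t/2}$.

Consider a set $\Lambda_j$ that meets $A$, and fix $\lambda\in\Lambda_j\cap A$. Let $u$ and $v$ be the pointwise supremum and infimum of $\Lambda_j$. They are semicontinuous, hence measurable. By \eqref{eq:c2},
\[
u-v\leq(e^{1/(20n)}-1)(1+v)\leq\frac{1+\lambda}{16n}.
\]
Put $w=\int(u-v)\,d\nu$. Since $\int\lambda\,d\nu\leq2\|\lambda_0\|_\infty+2h(\lambda)^2$, we have
\[
nw\leq1+\|\lambda_0\|_\infty+h(\lambda)^2/8 .
\]
The definition of $R$ shows that $R\leq e^{nw}R(u)$ throughout $\Lambda_j$. Also $(\sqrt u-\sqrt\lambda)^2\leq u-v$, so $h(\lambda)^2\leq2h(u)^2+2w$. With \eqref{eq:moments}, these bounds give
\[
\Ez\sqrt{I(\Lambda_j)}\leq e^{nw/2-nh(u)^2/2}\leq e^{nw-nh(\lambda)^2/4}\leq e^{1+\|\lambda_0\|_\infty-nh(\lambda)^2/8}\leq\frac{e^{-5t/2}}K,
\]
where the last step uses $\lambda\in A$.

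The uncovered set $\Lambda'=\Lambda\setminus\bigcup_j\Lambda_j$ satisfies $\Ez\sqrt{I(\Lambda')}\leq\sqrt{\Ez I(\Lambda')}=\sqrt{\Pi(\Lambda')}\leq e^{-5t/2}$. The square root is subadditive, so summing over $\Lambda'$ and the sets $\Lambda_j$ that meet $A$ completes the proof. $\square$

\section{Conclusion}\label{sec:conclusion}

The contraction results of \citet{GL} follow from three moments of the Poisson likelihood ratio, one cover of the sample paths of the GP, and a smoothing of the true function. The link enters only through \eqref{eq:lip} and the representation $\lambda_0=\Psi(\lambda_0^*,g_0)$. In particular, the gap between the earlier rates for the QGCP and the SGCP came from the method of proof. We have not tried to optimise the constant $M$ or the power of the logarithm.

\appendix

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

Fix $l\leq rm$. Let $H$ be the closed real linear span, in mean square, of the variables $g(s)$, $s\in S$. The map $g(s)\mapsto e^{il\langle\xi,s\rangle}$ extends to a real-linear isometry from $H$ into $L^2(\mu)$.

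Divide $S$ into $m^d$ cubes $z+[0,1/m]^d$. For a multi-index $k\in\{0,1,\dots\}^d$ of order $|k|=k_1+\dots+k_d$, the isometry sends the Taylor coefficient $Z_{z,k}=\partial^kg(z)/(k!\,m^{|k|})$ to $e^{il\langle\xi,z\rangle}(il\xi/m)^k/k!$. The modulus of this function is at most
\[
4^{-|k|}\prod_{j=1}^d\frac{(4r|\xi_j|)^{k_j}}{k_j!}\leq4^{-|k|}e^{4r\sum_j|\xi_j|}\leq4^{-|k|}e^{\eta\|\xi\|/2}.
\]
Thus $4^{|k|}Z_{z,k}$ is a centred Gaussian variable with variance at most $V$. The same bound shows that the exponential series converges in $L^2(\mu)$, so that
\[
g(z+y/m)=\sum_kZ_{z,k}\,y^k,\qquad y\in[0,1]^d,
\]
in mean square. Since $\sum_k\E|Z_{z,k}|<\infty$, the series almost surely converges uniformly, and by continuity the identity then holds for all $y$ at once.

Chernoff's bound gives $\Pb_l(|Z_{z,k}|>x2^{-|k|})\leq2e^{V/2-x2^{|k|}}\leq2e^{V/2-x-|k|}$. Summing over $z$ and $k$, we find that outside an event of probability $Cm^de^{-x}$,
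\begin{equation}\label{eq:coeff}
|Z_{z,k}|\leq x2^{-|k|}\qquad\text{for all }z,k .
\end{equation}

Suppose that \eqref{eq:coeff} holds. Round each coefficient towards zero to a multiple of $\theta=1/(4\cdot16^dx^3)$. On each cube this changes the series by at most
\[
\sum_k\min\big(\theta,x2^{-|k|}\big)\leq\sqrt{\theta x}\sum_k2^{-|k|/2}\leq4^d\sqrt{\theta x}=\frac1{2x}.
\]
Let $Q=x/\theta$. A rounded coefficient has at most $2Q+1$ possible values, and it is zero if $|k|>\log_2Q$. So the array of rounded coefficients belongs to a list, not depending on $l$, of length at most
\[
(2Q+1)^{m^d(1+\log_2Q)^d}\leq\exp\big(Cm^d\log^{d+1}x\big).
\]
For each array in the list, take the set of continuous functions that are within $1/(2x)$ of the corresponding polynomial on every cube. These sets form $\mathcal G_{m,x}$. $\square$

\section{Proof of Lemma \ref{lem:mass}}\label{app:mass}

\emph{A ball around zero.} Apply Lemma \ref{lem:cover} with $m=\lceil l/r\rceil$ and $x=n$, and let $N$ be the number of sets. For large $n$ their union has probability at least $1-Cn^de^{-n}\geq1/2$. So one of them, $G$, has probability at least $1/(2N)$. If $g'$ is an independent copy of $g$ under $\Pb_l$, then $(g-g')/\sqrt2$ has the law of $g$. Hence
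\begin{equation}\label{eq:small}
\Pb_l(\|g\|_\infty\leq1/n)\geq\Pb_l(g\in G,\ g'\in G)\geq(2N)^{-2}\geq\exp\big(-Cl^d\log^{d+1}n\big).
\end{equation}

\emph{Smoothing $g_0$.} Every function in $\mathcal C^\alpha(S)$ extends to a compactly supported $\alpha$-H\"older function on $\mathbb R^d$ \citep[Chapter VI]{Stein}, and we extend $g_0$ in this way. Choose a real Schwartz function $\phi$ whose Fourier transform $\hat\phi(\xi)=\int e^{-i\langle\xi,y\rangle}\phi(y)\,dy$ equals $1$ near the origin and is supported in the neighbourhood given by \eqref{eq:origin}. Then $\phi$ has integral $1$ and all its other moments vanish. By Taylor's theorem, the function $f(s)=\int g_0(s-y/l)\phi(y)\,dy$ satisfies
\begin{equation}\label{eq:approx}
\|f-g_0\|_\infty\leq Cl^{-\alpha}.
\end{equation}
Fourier inversion gives
\[
f(s)=\int e^{il\langle\xi,s\rangle}\psi(\xi)\mu(\xi)\,d\xi,\qquad
\psi(\xi)=\Big(\frac l{2\pi}\Big)^d\frac{\hat g_0(l\xi)\hat\phi(\xi)}{\mu(\xi)},
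\]
with $\psi=0$ off the support of $\hat\phi$. By \eqref{eq:origin} and Plancherel's theorem, $\int|\psi|^2\mu\leq Cl^d$. In view of the isometry of Appendix \ref{app:cover}, the map $g(s)\mapsto f(s)$ extends to a linear functional on $H$ with squared norm at most $Cl^d$. So there is $Y\in H$ with $\E[Yg(s)]=f(s)$ for all $s\in S$ and $\E Y^2\leq Cl^d$.

\emph{Moving the ball.} Reweighting $\Pb_l$ by $e^{-Y-\E Y^2/2}$ leaves $g$ Gaussian with the same covariance and changes its mean to $-f$, as one checks on moment generating functions. Since $(g,Y)$ and $(-g,-Y)$ have the same law,
\[
\Pb_l(\|g-f\|_\infty\leq1/n)=e^{-\E Y^2/2}\,\E\big[\cosh(Y)\,\mathbf 1\{\|g\|_\infty\leq1/n\}\big]\geq e^{-Cl^d}\,\Pb_l(\|g\|_\infty\leq1/n).
\]
Together with \eqref{eq:small} and \eqref{eq:approx}, this proves the lemma. $\square$

\section{The condition on the spectral density}\label{app:example}

We show that \eqref{eq:origin} cannot be replaced by monotonicity along rays. The numbers are chosen only for convenience. Let $d=40$, $\alpha=41$, $\gamma_i\equiv1$ and
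\[
\lambda_0(s)=1+(s_2-\tfrac14)_+^{42},\qquad \mu(\xi)=\exp\big(-\|\xi\|^2-\|\xi\|/|\xi_1|\big),
\]
where the ratio is read as $0$ on the null set $\{\xi_1=0\}$. Then $\lambda_0\in\mathcal C^\alpha(S)$, and $\mu$ satisfies \eqref{eq:tail} and decreases strictly along every ray. The distance of \citet{GL} equals $h$ here. Both of their ball widths are $o(n^{-1/5})$, because $\alpha>d$.

\begin{proposition}\label{prop:example}
In this example, $\Ez\Pi(h\leq n^{-1/5}\mid X_{1:n})\to0$ under the QGCP and the SGCP.
\end{proposition}

\emph{Proof.} Let $A=\{h\leq n^{-1/5}\}$. Almost surely $W(0)\neq0$, and $l$ is arbitrarily small with positive probability. So some set $B=\{1/C\leq\lambda\leq C\}$ has positive prior mass. Then \eqref{eq:c1} holds with $t=Cn$, and \eqref{eq:holder} gives $\Ez\Pi(A\mid X_{1:n})\leq e^{Cn}\Pi(A)^{1/3}$. It suffices to show that $\Pi(A)\leq Ce^{-n^2/C}$.

For $y\in[0,1]^{38}$, let $A_y$ be the event that $\sqrt\lambda-\sqrt{\lambda_0}$ has $L^2$ norm at most $2n^{-1/5}$ on the slice $[0,1]^2\times\{y\}$. By Markov's inequality and Fubini's theorem, $\Pi(A)\leq\frac43\sup_y\Pi(A_y)$. Fix $y$ and regard all functions as functions of $s=(s_1,s_2)$. The estimates below are uniform in $y$.

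\emph{An event of high prior probability.} Let $\chi\geq0$ be smooth and supported in $(0,\frac12)^2$, with $\chi(\frac14,\frac14)>0$. Define $\omega$ by $\omega^{43}=n^{1/20}$, and put $U=\int g(s)\chi(s)e^{i\omega s_2}ds$. Given $l$,
\[
\E|U|^2=\int|\hat\chi(l\xi_1,l\xi_2+\omega)|^2\mu(\xi)\,d\xi .
\]
Where $\|(l\xi_1,l\xi_2+\omega)\|\leq\sqrt\omega$, we have $\|\xi\|/|\xi_1|\geq\sqrt\omega-1$ almost everywhere, so $\mu(\xi)\leq e^{1-\sqrt\omega-\|\xi\|^2}$. Elsewhere $\hat\chi$ is smaller than every power of $1/\omega$. Hence $\E|U|^2\leq n^{-4}$ for large $n$, uniformly in $l$. Take $m=\lceil n^{1/20}\rceil$ and $x=n^2$, and note that $m^d\geq n^2$. With prior probability at least $1-Ce^{-n^2/C}$,
\[
|U|\leq1/n,\qquad\lambda^*\leq n^{2/\kappa},\qquad l\leq rm,\qquad\text{and \eqref{eq:coeff} holds.}
\]
We suppose that $A_y$ also occurs, and obtain a contradiction for large $n$.

\emph{Uniform closeness.} Let $\Phi(q)=\sqrt q$ for the QGCP and $\Phi(q)=\sigma^{-1}(q/\lambda^*)$ for the SGCP. In the second case $\lambda\leq\lambda^*$, so $A_y$ forces $\lambda^*\geq1+2^{-42}$. On $[0,\frac12]^2$ we have $1\leq\lambda_0\leq1+4^{-42}$. On a fixed neighbourhood of this range, in both cases, $\Phi'\geq1/4$, $\Phi=O(\log n)$, and each derivative of $\Phi$ is $O(1)$.

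Divide $[0,\frac12]^2$ into squares of side $\tau\asymp n^{-1/10}$, and let $D$ be one of them, with centre $z$. The mean square of $\sqrt\lambda-\sqrt{\lambda_0}$ over $D$ is $O(\tau^2)$. So $\lambda=\lambda_0(z)+O(\tau)$ on at least half of $D$. Hence, on at least a quarter of $D$,
\begin{equation}\label{eq:close}
g=\pm\Phi(\lambda_0(z))+O(\tau)
\end{equation}
with a single choice of sign, which is $+$ for the SGCP.

By \eqref{eq:coeff}, the derivatives of $g$ of order $42$ are $O(n^2m^{42})$. So on $D$ the function $g$ is within $O(n^2(m\tau)^{42})=O(\tau)$ of a polynomial of degree at most $41$. The supremum of such a polynomial over a square is at most $C$ times its supremum over any subset with a quarter of the area. (Otherwise scaling and compactness would give a non-zero polynomial vanishing on a set of positive measure.) Thus \eqref{eq:close} holds on all of $D$. By continuity of $g$, adjacent squares carry the same sign. Therefore $g=\pm\Phi(\lambda_0)+O(\tau)$ on $[0,\frac12]^2$.

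\emph{The contradiction.} It follows that
\[
\pm U=\int F(s_2)e^{i\omega s_2}\,ds_2+O(\tau),\qquad F(s_2)=\int\Phi(\lambda_0(s))\chi(s)\,ds_1 .
\]
The function $F$ has compact support and is smooth on each side of $\frac14$. Its first discontinuous derivative has order $42$, with a jump of $42!\,\Phi'(1)\int\chi(s_1,\frac14)\,ds_1\geq1/C$. Integrating by parts $44$ times gives
\[
|U|\geq\omega^{-43}/C-O(\omega^{-44}\log n)-O(\tau)\geq n^{-1/20}/C,
\]
which contradicts $|U|\leq1/n$. $\square$

\end{document}
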